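# Optimal control under Lyapunov function constraints: when one function fails and two suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to make adaptive dynamic programming stabilizing is to admit only inputs that decrease a Lyapunov function. This work asks how much such a constraint costs, at the worst initial state, if learning is exact and the continuously differentiable Lyapunov function is chosen as well as possible. The loss is shown to be unbounded. For the integrator with three or more states, there is a smooth utility whose value function is uniformly close to a quadratic one, while every Lyapunov function has an infinite suboptimality ratio, even under discontinuous policies with memory. For every smooth control-affine system with four or more states and a controllable linearization, a suitable utility with state-dependent input weights makes the ratio exceed any prescribed number. For the planar integrator, one function is nearly lossless on any given compact set. Finally, two Lyapunov functions, selected by the initial state, are nearly lossless on any given compact set for smoothly stabilizable, analytic, strongly accessible systems with four or more states and nondegenerate equilibria. One pair serves a whole compact family of utilities, under continuity assumptions on the optimal and nominal costs.

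## I. Introduction

Let a plant be described by the control-affine model

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}$$

and let its best achievable performance for a utility $r\ge0$ be

$$H^*(x_0)=\inf_u\int_0^\infty r(x(t),u(t))\,dt,\qquad x(0)=x_0. \tag{2}$$

Adaptive dynamic programming (ADP) replaces $H^*$ by a learned approximation, and the resulting controller need not be stabilizing. A remedy is to fix a Lyapunov function $V$ and a decay rate $k$, and to admit only inputs with

$$V_x^\top(f+gu)\le-k(x). \tag{3}$$

Göhrt, Osinenko and Streif [1] build an online actor-critic scheme around such a constraint; see [2] for an earlier use in reinforcement learning. They point out that, barring strong assumptions on $H^*$, the constrained problem has no known relation to the original one.

A poorly chosen $V$ is of course costly. The basic question is whether a good choice always exists. If $H^*$ is itself a smooth Lyapunov function, then it, or any Lyapunov function with the same level sets, is such a choice [3]. Inverse optimality results fit a utility to a given $V$ [4], [5]. For nonsmooth problems, one has nearly time-optimal discontinuous feedbacks [6], nonsmooth Lyapunov-type functions that bound the cost [7], and $L^p$ performance bounds for smooth feedbacks [8]. None of these results settles the question. Obstructions to continuous feedback do not settle it either, because (3) leaves the policy free to be discontinuous and to use memory.

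The main contribution of this work is a negative answer, together with a remedy.

- For $\dot x=u$ with $n\ge3$, one smooth utility $q(x)+\|u\|^2$ gives every continuously differentiable Lyapunov function an infinite worst-case suboptimality ratio (Theorem 1).
- For any smooth plant with $n\ge4$ and a controllable linearization, suitable utilities with state-dependent input weights give arbitrarily large ratios (Theorem 2).
- The dimension three in Theorem 1 is sharp on compact sets: for the planar integrator, one function is nearly lossless (Theorem 3).
- For $n\ge4$, under Assumptions 1–3 below, two Lyapunov functions of the same nominal controller are nearly lossless on a given compact set. They do not depend on which utility of a given compact family is used (Theorem 4).

The lower bounds rest on a geometric phenomenon with known precedents. A simply connected space of small diameter can have a nontrivial partial covering of large radius, as Gromov's almost negatively curved 3-sphere shows [9]. Related ideas are Bing's house with two rooms [10] and the intrinsic diameter of filling discs [11]. Here, an explicit partial covering is constructed and combined with a continuation argument of the kind used for global inverse function theorems [12].

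Section II fixes the notation and Section III poses the problem. Section IV contains the constructions and proofs. Linear systems and consequences for ADP are discussed in Section V.

## II. Preliminaries

Throughout, $f$ and $g$ are smooth, $f(0)=0$, and $\|\cdot\|$ is the Euclidean norm. A variable in a subscript denotes a derivative. A *utility* is a continuous function $r:\mathbb R^n\times\mathbb R^m\to[0,\infty)$. An input is *admissible* for $x_0$ if it is measurable and locally bounded and its trajectory exists for all $t\ge0$ and tends to $0$. The infimum in (2) is over admissible inputs.

**Definition 1 (Lyapunov candidate).** A Lyapunov candidate is a continuously differentiable, positive definite, radially unbounded function $V$ with $V_x(x)\ne0$ for $x\ne0$.

The last condition is necessary for (3) to be feasible with a positive definite $k$.

The following assumptions are needed only for Theorem 4. The first is a smooth version of the standing assumption of [1].

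**Assumption 1.** There are a smooth feedback $v$ with $v(0)=0$ and a smooth Lyapunov candidate $V_0$ whose derivative along $X:=f+gv$ is negative for $x\neq0$.

**Assumption 2.** The maps $f,g$ are real analytic and satisfy the strong accessibility rank condition everywhere. The Jacobian of $(x,u)\mapsto f(x)+g(x)u$ has rank $n$ at each zero of this map.

**Assumption 3.** The family $\mathcal R$ of utilities is compact for locally uniform convergence. The value $H^*_r(x)$ is finite and jointly continuous in $(r,x)$. The cost of the feedback $v$ from $x$ tends to zero as $x\to0$, uniformly in $r\in\mathcal R$.

**Definition 2 (Regular input).** A polynomial input on $[0,T]$ is regular for $x_0$ if its trajectory exists on $[0,T]$ and the linearization along it is controllable.

**Remark 1.** Regularity persists under small changes of $x_0$ and uniformly small polynomial changes of the input. For analytic, strongly accessible systems, generic smooth inputs have controllable linearizations [13]. Under Assumption 2, regular inputs are therefore uniformly dense among the continuous inputs whose trajectory exists.

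The linearization along a regular input is then analytic in time, so it is controllable on every subinterval. Consequently, for $0<s<t\le T$, the derivative of $(x(s),x(t))$ with respect to the polynomial input is onto. This includes $s=0$ if $x_0$ is varied as well. For $(s,t)$ in a compact set, variations of bounded degree suffice.

The next section states the problem.

## III. Problem statement

Let $H_{V,k}(x_0)$ be the infimum in (2) over admissible inputs that satisfy (3) almost everywhere, where $k$ is continuous and positive definite. Let $H_V(x_0)$ be the infimum under the weaker requirement

$$V(x(t))\le V(x_0)\qquad\text{for all }t\ge0. \tag{4}$$

With $\inf\emptyset=\infty$, one has

$$H^*\le H_V\le H_{V,k}.$$

Both infima range over all input signals. A lower bound on $H_V$ thus applies to every learning algorithm that stabilizes the plant subject to (3), whatever its decay rate.

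Say that *$p$ functions suffice* for a plant and a utility if, for every compact $K$ and every $\varepsilon>0$, there are Lyapunov candidates $V_1,\dots,V_p$ and a rate $k$ such that

$$\min_{i}H_{V_i,k}\le H^*+\varepsilon\quad\text{on }K.$$

The problem is to decide whether one function suffices and, if not, how large the loss can be and how many functions are needed.

## IV. Constructions and analysis

### A. Topological analysis

The first step is to build a labyrinth that is easy to leave, but not without raising $V$.

A *cell* is a cube $j+[0,1]^d$ with $j\in\mathbb Z^d$, and a *face* is a closed $(d-1)$-dimensional face of a cell. Let $Q\subset\mathbb R^d$ be a cube made of cells. A *placement* of $Q$ is a compact set $E\subset\mathbb R^n\setminus\{0\}$ with a diffeomorphism onto $Q$, if $d=n$, or onto $Q\times S^1$, if $d=n-1$. Let $y:E\to Q$ be the resulting projection.

Given a union of faces $W\subset Q$, the *wall length* of a locally absolutely continuous path $x(\cdot)$ is

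$$\ell=\int_{\{t:\ x(t)\in E,\ \operatorname{dist}(y(x(t)),W)\le1/4\}}\Big\|\frac{d}{dt}y(x(t))\Big\|\,dt .$$

A trajectory tending to $0$ is regarded as a path ending at $0$.

**Lemma 1.** *Let $d\ge3$ and $L\in\mathbb N$. There are a cube $Q$ and a finite union of faces $W\subset Q$, at distance greater than $2$ from $\partial Q$, with the following properties.*

*(i) The center of every cell of $Q$ is joined to $\partial Q$ by a polygon that stays at distance at least $1/2$ from $W$.*

*(ii) For every placement $E$ and every Lyapunov candidate $V$, there is $x_0\in E$ such that every path from $x_0$ to $0$ in $\{V\le V(x_0)\}$ has $\ell>L$.*

*Proof.* Put $N=12L+3$ and $M=2N+1$. For $i\in\{1,2\}$, write $i'=3-i$. The direction of increasing $y_d$ is called upward.

*Step 1: the walls.* Let $D_1,D_2$ be disjoint closed $(d-1)$-dimensional cubes in $\{y_d=0\}$, and let $\Gamma_1,\Gamma_2$ be their relative boundaries, called rims. Choose disjoint simple polygonal arcs $\alpha_1,\alpha_2$ with axis-parallel edges as follows.

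The arc $\alpha_i$ starts on $\Gamma_{i'}$ and leaves $D_{i'}$ horizontally. Afterwards it meets $D_1\cup D_2$ in exactly $M$ points, all in the relative interior of $D_i$. It moves vertically downward at each of them and ends at the last one. Between two such passages it returns to the upper side around the rim of $D_i$. Disjoint arcs of this kind exist because $d\ge3$.

Take all coordinates rational. Dilate so that they become integers and the neighborhoods defined next are thin compared with the distances between non-adjacent pieces.

For $l=1,\dots,M$, let the *solid* $T_{i,l}$ be the union of two sets:

- the closed neighborhood of $\Gamma_{i'}$ of radius $M+2-l$ in the maximum norm;
- the tube of the same radius along $\alpha_i$ up to its $l$-th passage, where the tube is cut off by $D_i$.

The flat end of this tube is the *cap* of $T_{i,l}$. Near its cap, the solid lies above $D_i$. Longer tubes are thinner and run through the caps of the shorter ones.

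Let $W$ consist of the faces of $D_1\cup D_2$ that lie in no cap, and of the faces of each $\partial T_{i,l}$ that do not lie in its own cap. Let $Q$ be a sufficiently large cube.

*Step 2: proof of (i).* A point outside $W$ and outside all solids can be joined to infinity without meeting $W$. Indeed, the solids are thin neighborhoods of sets of codimension at least two, and each $D_i$ can be bypassed.

Any other point outside $W$ lies in a shell $T_{i,l}\setminus T_{i,l+1}$, where $T_{i,M+1}=\emptyset$. The interior of this shell is connected and meets $W$ only in $D_{i'}$. This disc cuts each small loop around $\Gamma_{i'}$ once, so it does not disconnect the shell. Through the cap of $T_{i,l}$, the shell opens into the complement of the solids.

Thus $\mathbb R^d\setminus W$ is connected. A generic path in it passes from cell to cell through faces not belonging to $W$. Joining the centers of these cells proves (i).

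*Step 3: a partial covering.* In the interior of a cell, let $h_i(y)$ be the number of solids $T_{i,l}$ containing $y$. Extend $h=(h_1,h_2)$ so that it is constant on the half-open cells $j+[0,1)^d$. Define bijections of $\mathbb Z^2$ by

$$a_i(s)=\begin{cases}s+e_i,&|s_{i'}|\le N,\\ s,&|s_{i'}|>N.\end{cases}$$

Thus $s_i$ counts crossings of $D_i$, but is frozen while the other counter is large.

Collapse $\partial Q$ to a point $*$, and extend $y$ continuously to $\mathbb R^n$ by $y=*$ outside $E$. Let $Y$ be the set of pairs $(y,s)\in(Q/\partial Q)\times\mathbb Z^2$, except those with $y\in\Gamma_i$ and $a_i(s)\ne s$.

Away from $D_1\cup D_2$, give $Y$ the product topology, with *sheets* $B\times\{s\}$. Over an open ball $B$ of radius at most $1/3$ that meets $D_i$, the sheets are

$$\big((B\cap\{y_d<0\})\times\{s\}\big)\ \cup\ \big((B\cap\{y_d\ge0\})\times\{a_i(s)\}\big).$$

If $B$ meets $\Gamma_i$, only labels with $a_i(s)=s$ are allowed.

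Sheets sharing a point agree near it, and distinct points over the same $y$ lie in disjoint sheets. Hence $Y$ is Hausdorff and the projection $(y,s)\mapsto y$ is a local homeomorphism. A *lift* of a path $x(\cdot)$ is a continuous path in $Y$ over $y(x(\cdot))$. It is determined by its initial point. Paths starting at $0$ are always lifted from $(*,0)$.

Define

$$\Phi(y,s)=s-h(y),\qquad Y_N=\{\|\Phi\|_\infty\le N\}.$$

Within distance $1$ of $\partial Q$, the space $Y$ is a product and $\Phi=s$, so lifts continue there with $\Phi$ unchanged. Every other point $(y,s)\in Y_N$ has two properties.

(a) *It lies in a sheet over the ball of radius $1/3$ about $y$. On this sheet each component of $\Phi$ varies by at most $3$.*

The sheet could fail to exist only if the ball meets a rim $\Gamma_i$. In that case $h_{i'}(y)=M$, so $s_{i'}\ge M-N>N$ and $a_i(s)=s$, as required. On the sheet, $s$ varies by at most $1$. The ball meets at most one cap and the lateral boundary of at most one solid, so $h$ varies by at most $2$.

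(b) *If $y\notin W$, then $\Phi$ is constant near $(y,s)$.*

Only the caps need checking. On a cap in $D_i$ one has $h_{i'}=0$, hence $|s_{i'}|\le N$. An upward crossing therefore raises both $s_i$ and $h_i$ by one.

These properties imply a third.

(c) *A path that starts at $0$ and has $\ell\le L$ has a lift, and the lift stays in $Y_N$.*

Whenever $y(x(t))$ hits $W$, follow it until it is at distance $1/4$ from the hitting point, and call this an excursion. Each completed excursion contributes at least $1/4$ to $\ell$, so there are at most $4L+1$ excursions. By (a), (b) and induction, the lift continues along the whole path. Moreover, $\Phi$ is constant between excursions and changes by at most $3$ across each. Thus $\|\Phi\|_\infty\le3(4L+1)=N$.

*Step 4: proof of (ii).* A partition of unity gives a smooth vector field on $\mathbb R^n\setminus\{0\}$ along which $V$ has negative derivative. Each orbit meets each positive level of $V$ exactly once. For $0<t\le1$, let $\varphi(x,t)$ be the point on the orbit of $x$ at level $tV(x)$. With $\varphi(x,0)=\varphi(0,t)=0$, this map is continuous.

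Suppose (ii) is false. Then every $x\in E$ is joined to $0$ within $\{V\le V(x)\}$ by a path with $\ell\le L$; call such a path *cheap*. Every $x\notin E$ also has a cheap path, obtained by following its orbit downward until it first meets $E$ or tends to $0$.

Let $U$ be the set of $x$ for which $t\mapsto\varphi(x,t)$ has a lift, and let $\sigma(x)$ be the end point of that lift. A lifted path is covered by finitely many sheets. Hence $U$ is an open neighborhood of $0$ and $\sigma$ is continuous.

Assume $U\ne\mathbb R^n$, and let $\bar x$ minimize $V$ on the closed set $\mathbb R^n\setminus U$. For $t<1$, the cheap path from $0$ to $x_t=\varphi(\bar x,t)$ lies in $U$. Its image under $\sigma$ is its lift, so (c) gives $\sigma(x_t)\in Y_N$. The radius in (a) is uniform, so the lift $t\mapsto\sigma(x_t)$ extends to $t=1$. This means $\bar x\in U$, a contradiction.

Thus $\sigma$ is continuous on all of $\mathbb R^n$, and every loop based at $0$ has a closed lift. Now take a loop in $Q$, based on $\partial Q$, that crosses $D_1$ once upward and avoids $\Gamma_1\cup D_2$. Regard it as a loop in $E$. Since $\partial E$ is connected, its base point can be joined to $0$ outside the interior of $E$. The resulting loop has a lift from $(*,0)$ to $(*,e_1)$, which is not closed. This contradiction proves (ii). ∎

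### B. Suboptimality analysis

Below, $\lambda:\mathbb R^d\to[0,1]$ denotes a smooth function that equals $1$ within distance $1/4$ of $W$ and vanishes beyond distance $1/3$.

For $\dot x=u$ and $r=q(x)+\|u\|^2$, one has $r\ge2\sqrt q\,\|\dot x\|$, with equality at speed $\sqrt q$. For continuous positive definite $q$, it follows that

$$H^*(x)=\inf\ 2\int\sqrt q\,ds, \tag{5}$$

where the infimum is over rectifiable paths from $x$ to $0$.

**Theorem 1.** *Consider $\dot x=u$ with $n\ge3$, and let $\varepsilon>0$. There is a smooth $q\ge\|x\|^2$, equal to $\|x\|^2$ on the unit ball, such that for $r=q(x)+\|u\|^2$*

$$\|x\|^2\le H^*(x)\le\|x\|^2+\varepsilon\qquad\text{for all }x,$$

*while every Lyapunov candidate $V$ satisfies*

$$\sup_{x\ne0}\frac{H_V(x)}{H^*(x)}=\infty .$$

*Moreover, for each $C>0$ there are a polynomial $q\ge\|x\|^2$ and a compact set on which this supremum exceeds $C$ for every $V$.*

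*Proof.* For $j\ge1$, put $\mu_j=\varepsilon2^{-j-1}/\sqrt n$. Apply Lemma 1 with $d=n$ and an integer $L_j\ge j^3/\mu_j$ to obtain $Q_j$, $W_j$ and a cutoff $\lambda_j$. Use the placement

$$E_j=2je_1+\delta_jQ_j,\qquad y^j(x)=(x-2je_1)/\delta_j,$$

where $\delta_j$ is small enough that $E_j$ lies within distance $1/2$ of $2je_1$. Define

$$q(x)=\|x\|^2+\sum_j(\mu_j/\delta_j)^2\,\lambda_j(y^j(x)).$$

The sum is locally finite, and $H^*\ge\|x\|^2$ by (5).

For the upper bound, start with the segment from $x$ to $0$ and replace its part in each $E_j$ by a detour. The detour goes to the center of the current cell, follows the polygon of Lemma 1(i), and runs along $\partial E_j$ to the point where the segment leaves $E_j$.

The function $\lambda_j$ can be nonzero only on the first piece, whose length in the coordinate $y^j$ is at most $\sqrt n/2$. Since the square root is subadditive, the $j$-th term adds at most $\mu_j\sqrt n=\varepsilon2^{-j-1}$ to (5). The Euclidean length of the detour is at most $\delta_j$ times a constant depending on $Q_j$ and $W_j$. Decrease $\delta_j$ until the weight $2\|x\|$ contributes at most $\varepsilon2^{-j-1}$ along it. Summation gives $H^*\le\|x\|^2+\varepsilon$.

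Every trajectory costs at least $2\mu_j$ times its wall length in $E_j$. Given $V$, Lemma 1(ii) yields $x_j\in E_j$ with

$$\frac{H_V(x_j)}{H^*(x_j)}\ge\frac{2j^3}{(2j+1)^2+\varepsilon},$$

which tends to infinity.

For the last claim, fix a large $j$. By the Weierstrass theorem there is a polynomial $P$ such that $\tilde q=\|x\|^2(1+P^2)$ lies between $q$ and $2q$ on the ball of radius $2j+1$. For $\tilde q$, the lower bound at $x_j$ persists, and the upper bound on $E_j$ grows by a factor of at most $\sqrt2$. ∎

Full actuation is not essential. With one more dimension, the labyrinth can be placed in a space of periodic orbits.

**Theorem 2.** *Let $n\ge4$ and let $(A,B)=(f_x(0),g(0))$ be controllable. For every $C>0$ there are a compact set $E\not\ni0$, contained in any prescribed neighborhood of $0$, and a smooth utility $r$ such that:*

- *$r$ is a quadratic polynomial in $u$, and $r\ge\|x\|^2+\|u\|^2$ with equality for $x\notin E$;*
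- *$H^*$ is finite on $E$;*
- *for every Lyapunov candidate $V$ there is $x_0\in E$ with $H_V(x_0)\ge C\,H^*(x_0)$.*

*Proof.* Choose $G$ so that $A_0=A+BG$ has the simple eigenvalues $\pm\mathrm i,\dots,\pm\lfloor n/2\rfloor\mathrm i$, together with $0$ if $n$ is odd. Then $e^{2\pi A_0}=I$, and the flow of $A_0$ preserves a Euclidean norm $|\cdot|_0$. Let $B^\dagger$ be the adjoint of $B$ for this norm. For the linear system

$$\dot z=A_0z+B\nu, \tag{6}$$

the feedback $\nu=-B^\dagger z$ makes $|z|_0$ nonincreasing. By controllability and LaSalle's principle, it is exponentially stabilizing.

Let $z_1$ be a nonzero complex-valued linear function of $z$ with $\dot z_1=\mathrm iz_1$ along the flow of $A_0$. On $\{z_1\ne0\}$, put $\zeta(z)=e^{-A_0\arg z_1}z$. This map is constant along the flow. The pair $(\zeta,\arg z_1)$ identifies $\{z_1\ne0\}$ with $\Sigma\times S^1$, where $\Sigma=\{z: z_1\in(0,\infty)\}$ has dimension $d=n-1\ge3$. Fix $\xi\in\Sigma$ and orthonormal coordinates on the hyperplane containing $\Sigma$, and set

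$$y=(\zeta(z)-\xi)/\delta .$$

In one period $2\pi$, system (6) can be displaced by any vector $e$ using an input of size $O(\|e\|)$. Also, $\dot y=\zeta_zB\nu/\delta$. Hence there is $\kappa>0$, independent of small $\delta$, with the following property. In a fixed neighborhood of the orbit of $\xi$, one period suffices to change $y$ by any vector of length at most $\kappa$, while keeping $\|\dot y\|\le1/40$. During such a period, $y$ moves by less than $1/6$.

Put $p=\lceil\sqrt n/\kappa\rceil$ and choose $L$ with $2L\ge C(1+4\pi p)$. Take $Q$ and $W$ from Lemma 1, and then take $\delta$ small. Every state with $y\in Q$ is steered to $0$ in three stages.

1. In at most $p$ periods, move $y$ to the center of its cell.
2. In steps of length at most $\kappa$, follow the polygon of Lemma 1(i). Continue outside the interior of $Q$ to a state where $|z|_0$ is below its minimum on $\{y\in Q\}$. Throughout, $\zeta$ stays within $O(\delta)$ of $\xi$, and $y$ stays at distance at least $1/2-\pi/20>1/3$ from $W$.
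3. Apply $\nu=-B^\dagger z$. The state then stays away from $\{y\in Q\}$.

The inputs and durations of the first two stages are bounded uniformly in the initial state.

Now substitute $x=\rho z$ and $u=\rho(Gz+\nu)$ in (1). On bounded sets, this gives (6) with a remainder of size $O(\rho)\|z\|(\|z\|+\|\nu\|)$. Use the same signals $\nu$ in the first two stages and the same feedback in the third. As $\rho\to0$, the resulting $z$ and $\dot z$ converge to those of (6), uniformly in time and in the initial state, and they decay at a uniform exponential rate.

For small $\rho$, therefore, $\|\dot y\|\le1$ in the first stage, $\lambda(y)=0$ afterwards, and $\int(\|x\|^2+\|u\|^2)\,dt\le1$.

Regard $y$ as a function of $x$. Let $E=\{x:y(x)\in Q\}$ and

$$r=\|x\|^2+\|u\|^2+\lambda(y(x))\big(1+\|y_x(f+gu)\|^2\big),$$

where the last term is extended by zero outside $E$. The trajectories just described give $H^*\le1+4\pi p$ on $E$. Where $\lambda=1$, one has $r\ge2\|\dot y\|$. Lemma 1(ii) thus gives $x_0\in E$ with $H_V(x_0)\ge2L\ge CH^*(x_0)$. ∎

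### C. The planar case

The next result shows that the loss on compact sets in Theorem 1 requires three dimensions.

**Theorem 3.** *Consider $\dot x=u$ in $\mathbb R^2$ with $r=q(x)+\|u\|^2$, where $q$ is continuous and positive definite. Then one smooth function suffices.*

*Proof.* One may assume that $K$ is a disc of radius at least $1$ about $0$. Choose a smooth weight $w$ between $2\sqrt q+\eta$ and $2\sqrt q+2\eta$. Let $H_w$ be the distance to $0$ in the complete metric $w\|dx\|$. Applying (5) on a fine finite net of $K$ shows that $H_w\le H^*+\varepsilon/2$ on $K$ for small $\eta>0$.

*Inner region.* Let $(t,\theta)$ be geodesic polar coordinates at $0$. The cut distance is continuous in $\theta$, and below it the exponential map is a diffeomorphism onto an open dense set [14]. Given $\delta>0$, one can thus choose a smooth positive $\varrho(\theta)$ below the cut distance such that the smooth disc $S=\{t\le\varrho(\theta)\}$ comes within Euclidean distance $\delta$ of every point of $K$. On $S$, put

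$$V=t^2\varrho(\theta)^{-2\chi(\log t)}.$$

Here $\chi$ is smooth, vanishes near $-\infty$, equals $1$ for $t\ge\frac12\min\varrho$, and satisfies $|\chi'|\max|\log\varrho|\le1/2$. Then $V$ is smooth on $S$, equals $1$ on $\partial S$, and has negative derivative along the minimizing geodesics toward $0$.

*Outer region.* Let $\psi$ map $\{|z|>1\}$ conformally onto the exterior of $S$, fixing infinity. It extends to a diffeomorphism of the closures [15]. Put $V(\psi(z))=|z|$.

It is claimed that each $x=\psi(z_0)\in K\setminus S$ is joined to $\partial S$ by a path of length at most $c\delta$, with $c$ an absolute constant, whose direction is within $45^\circ$ of $-V_x$. This follows from the classical length-area method [15].

The Koebe theorem and the standard bounds for exterior maps give

$$\delta\ge\tfrac14(|z_0|-1)|\psi'(z_0)|,\qquad |\psi'(z_0)|\ge\tfrac14(1-|z_0|^{-2})\operatorname{diam}S .$$

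For small $\delta$, one has $\operatorname{diam}S\ge1$ and hence $|z_0|<2$. Write $z_0=e^{a+\mathrm i\theta_0}$. The function

$$\Psi(\omega)=\big(\psi(e^{\mathrm i\theta_0+a\omega})-x\big)/\delta$$

is univalent on the square $0<\operatorname{Re}\omega<2$, $|\operatorname{Im}\omega|<1$. It vanishes at $1$ and omits a point of modulus at most $1$. By Koebe's theorems, $\Psi$ and $\Psi'$ are bounded by an absolute constant on $|\omega-1|\le3/4$.

Let $I_b=\{s+\mathrm ib:0<s\le1/2\}$ and $\mu(z)=[(2+|z|)\log(2+|z|)]^{-1}$. The Cauchy–Schwarz inequality and univalence give

$$\int_{-1/2}^{1/2}\Big(\int_{I_b}\mu(\Psi)|\Psi'|\,ds\Big)^2db\le\frac12\int_{\mathbb C}\mu^2<\infty .$$

So, for some $|b|\le1/2$, the $\mu$-length of $\Psi(I_b)$ is bounded by an absolute constant. Since $\int_0^\infty\mu(s)\,ds=\infty$, this curve stays in a fixed disc, and its Euclidean length is bounded as well. The segment from $1$ to $1/2+\mathrm ib$, followed by $I_b$, proves the claim.

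Continue each such path along the minimizing geodesic in $S$. For small $\delta$, its total $w$-length is at most $H_w(x)+\varepsilon/2$. Points of $K\cap S$ use the geodesic alone.

*Smoothing.* On $\partial S$, both one-sided gradients of $V$ are positive multiples of the outer normal. Near $\partial S$, the directions of all chosen paths make an angle with the inner normal that is uniformly below $90^\circ$. Mollifying $V$ in a thin collar of $\partial S$ therefore gives a smooth Lyapunov candidate that still decreases along all these paths.

Traverse the paths at speed $\sqrt q$. Their cost is then at most their $w$-length. On each compact subset of $\mathbb R^2\setminus\{0\}$, the quantity $-\dot V$ has a positive lower bound, so (3) holds for some continuous positive definite $k$. ∎

### D. Near-optimality with two functions

**Theorem 4.** *Let $n\ge4$ and let Assumptions 1–3 hold. For every compact $K$ and every $\varepsilon>0$, there are smooth Lyapunov candidates $V_1,V_2$, a smooth positive definite $k$, and compact sets $K_1,K_2$ with union $K$ such that:*

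- *the nominal feedback $v$ satisfies (3) everywhere, for both $V_1$ and $V_2$;*
- *$H_{V_i,k}\le H^*+\varepsilon$ on $K_i$, for $i=1,2$ and every $r\in\mathcal R$;*
- *the volume of $K_2$ is at most $\varepsilon$.*

*Proof.* Each nonzero orbit of $X$ meets the compact manifold $\mathcal O=\{V_0=1\}$ exactly once. This defines a smooth submersion $\Pi:\mathbb R^n\setminus\{0\}\to\mathcal O$ whose derivative has kernel spanned by $X$.

Choose $\eta>0$ so that $v$ costs at most $\varepsilon/2$ from $\|x\|\le\eta$, for all $r\in\mathcal R$. These states use $v$ and are added to $K_1$ at the end. It remains to treat $K'=K\cap\{\|x\|\ge\eta\}$.

*Step 1: tracks.* Fix $(r,x)\in\mathcal R\times K'$. Take an admissible input of cost below $H_r^*(x)+\varepsilon/4$ and stop it when the state first has norm $\eta/2$. Approximate it boundedly in $L^1$ by a continuous input with initial value $v(x)$, and then uniformly by a regular input.

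The result, on an interval $[0,T]$, obeys the same cost bound, avoids $0$ and ends in $\{\|x\|<\eta\}$. It has $\dot V_0<0$ on an initial interval $[0,2\tau]$ with $2\tau<T$. Call its part on $[\tau,T]$ a *track*.

Controllability on $[0,\tau]$, the implicit function theorem and Assumption 3 give a neighborhood $\mathcal W$ of $(r,x)$ with the following property. After any sufficiently small perturbation of the initial state and input of the track, each $(r',x')\in\mathcal W$ has an *approach*. This is a trajectory with regular input from $x'$ to the start of the track, along which $\dot V_0<0$, and such that approach and track together cost less than $H^*_{r'}(x')+\varepsilon/2$.

Finitely many such neighborhoods $\mathcal W_j$ cover $\mathcal R\times K'$. Take two copies $\gamma_j^1,\gamma_j^2$ of each corresponding track. Shift time so that they are defined on $[0,T_j]$, with $\dot V_0<0$ on $[0,\tau_j]$.

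*Step 2: general position.* Consider one track $\gamma$ and drop its indices. Let

$$\mathcal N=\{(x,u):x\ne0,\ f+gu=-cX\text{ for some }c\ge0\}.$$

This set is closed in $(\mathbb R^n\setminus\{0\})\times\mathbb R^m$. At a point of $\mathcal N$, the input $(u+cv)/(1+c)$ makes $x$ an equilibrium. By Assumption 2, $\mathcal N$ therefore lies in a smooth image of a manifold of dimension $m+1$.

Vary the initial state of $\gamma$ and add a constant to its input. For each $t$, these $n+m$ parameters are mapped diffeomorphically to $(\gamma(t),u(t))$. The parameters for which the track meets $\mathcal N$ lie in a smooth image of a manifold of dimension $m+2<n+m$, which is a null set. So the track may be assumed to avoid $\mathcal N$.

Now $\frac d{dt}\Pi\gamma$ vanishes only where $\dot\gamma$ is a positive multiple of $X$, and there $\dot V_0<0$. Choose a compact neighborhood $P\subset(\tau,T]$ of $\{t:\dot V_0\ge0\}$ on which $\Pi\gamma$ is an immersion. Choose $\delta\in(0,\tau)$ so that $\Pi\gamma$ embeds $[t-\delta,t+\delta]\cap[0,T]$ for each $t\in P$. These properties persist under small perturbations.

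By Remark 1, there is a finite-dimensional family of perturbations in which $(\Pi\gamma(s),\Pi\gamma(t))$ depends submersively on the parameter whenever $|t-s|\ge\delta$. The diagonal of $\mathcal O\times\mathcal O$ has codimension $n-1>2$. By parametric transversality [16], almost every small perturbation satisfies

$$\Pi\gamma(s)\ne\Pi\gamma(t)\qquad\text{for }|t-s|\ge\delta. \tag{7}$$

Varying the initial states in the same way makes all the curves $\Pi\gamma_j^i$ pairwise disjoint.

Put $A^i=\bigcup_j\Pi\gamma_j^i([\tau_j,T_j])$. These two compact sets are disjoint, and no track starts in $\Pi^{-1}(A^1\cup A^2)$. The set $\Pi^{-1}(A^1)$ has volume zero. Hence $K'$ is a union of compact sets $K_1,K_2$ such that $\Pi(K_i)\cap A^i=\emptyset$ and $K_2$ has volume at most $\varepsilon$.

*Step 3: approaches.* Fix $i$ and a pair $(r,x)\in\mathcal W_j$ with $x\in K_i$. Both ends of its approach to $\gamma^i_j$ lie outside $\Pi^{-1}(A^i)$. The same holds, with a margin, for times near the ends.

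For the remaining times, Remark 1 provides a finite-dimensional family of inputs in which the pair consisting of $x(t)$ and the end point depends submersively on the parameter. The parameters preserving the end point form a manifold, and on it $x(t)$ still depends submersively on the parameter. Since $A^i$ is a finite union of curves and $n-1>2$, parametric transversality gives an arbitrarily close approach that avoids $\Pi^{-1}(A^i)$.

By the implicit function theorem, this approach extends to a continuous family of approaches avoiding $\Pi^{-1}(A^i)$, over a compact neighborhood of $(r,x)$. Finitely many such families cover $\mathcal R\times K_i$. Their trajectories lie in a compact set $Z^i\not\ni0$ with $\Pi(Z^i)\cap A^i=\emptyset$, and $\dot V_0$ has a negative upper bound along them.

*Step 4: the Lyapunov functions.* For each track choose a smooth function $b$ with $b(0)=0$, with $\dot b$ supported in $P$, and with

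$$\dot b>\tfrac d{dt}\log V_0(\gamma(t))\qquad\text{on }[0,T]. \tag{8}$$

Suppose $\Pi\gamma(s)=\Pi\gamma(t)$ with $s<t$. Then $t-s<\delta$ by (7), so $[s,t]$ misses $P$, and $b$ is constant near $[s,t]$.

Consequently, $b$ is locally induced by a smooth function on $\mathcal O$. Indeed, near a point of $\Pi\gamma(P)$ the curve is an embedded arc, and near any other point of the curve $b$ takes a single value. A partition of unity gives a smooth $\beta_i:\mathcal O\to\mathbb R$ with $\beta_i\circ\Pi\gamma_j^i=b_j^i$ for all $j$.

Multiply $\beta_i$ by a cutoff that equals $1$ near $A^i$ and $0$ near $\Pi(Z^i)$. This preserves the last identity, because $b_j^i=0$ on $[0,\tau_j]$. Define

$$V_i=V_0\exp\big(-\chi(\log V_0)\,\beta_i\circ\Pi\big).$$

Here $\chi:\mathbb R\to[0,1]$ is smooth, vanishes near $-\infty$, equals $1$ at all levels visited by the tracks, and satisfies $|\chi'|\max|\beta_i|\le1/2$.

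Then $V_i=V_0$ near $0$, and $V_i/V_0$ lies between two positive constants. Along $X$, for $x\neq0$,

$$\tfrac d{dt}\log V_i=(1-\chi'\,\beta_i\circ\Pi)\,\tfrac d{dt}\log V_0<0 .$$

So $V_i$ is a smooth Lyapunov candidate, and $k_i:=-(V_i)_x^\top X$ is positive definite.

On the approaches with index $i$ one has $V_i=V_0$. On the tracks with index $i$ one has $\dot V_i<0$ by (8). Thus $\dot V_i\le-c$ on all of them, for some $c>0$. The function

$$k=c\,\frac{k_1}{c+k_1}\cdot\frac{k_2}{c+k_2}$$

is smooth, positive definite and at most $\min\{c,k_1,k_2\}$.

From $x\in K_i$, follow the approach, then the track, then the feedback $v$. This input satisfies (3) for $(V_i,k)$ and costs at most $H_r^*(x)+\varepsilon$. ∎

The next section applies these results to linear systems.

## V. Case study and discussion

Let $\dot x=Ax+Bu$ be controllable with $n\ge4$, for instance a chain of four integrators. Assumption 1 holds with a stabilizing linear feedback $v=Gx$, and Assumption 2 follows from controllability.

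**Corollary 1.** *For every such system there is a smooth utility, quadratic in $u$, for which one Lyapunov function does not suffice and two do.*

*Proof.* Take $r$ from Theorem 2 with $C=2$. On $E$, the value $H^*$ is bounded below by a positive linear-quadratic value, so one function does not suffice.

It remains to check Assumption 3 for $\mathcal R=\{r\}$. The nominal cost is finite, and it is quadratic near $0$. For $\|e\|\le1$,

$$|r(x+e,u+Ge)-r(x,u)|\le c\|e\|(1+r(x,u)).$$

Given an input from $x$, add $Ge(t)$ to it, where $e(t)=e^{(A+BG)t}(x'-x)$. For nearby $x'$, this shows $H^*(x')\le H^*(x)+c'\|x'-x\|(1+H^*(x))$. Hence $H^*$ is continuous and Theorem 4 applies. ∎

Theorem 4 also covers the family of all quadratic utilities whose state and input weights have eigenvalues in a fixed compact subset of $(0,\infty)$. One pair $V_1,V_2$ is nearly lossless on $K$ for all of them. Near-optimality under (3) thus does not require matching the level sets of $H^*$.

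The lower bounds extend to three further settings.

*Relaxed constraints.* The scheme of [1] imposes $\dot V\le-k+\gamma_0$ with a slack $\gamma_0>0$. Suppose that $\{k\le\gamma_0\}$ lies in a sublevel set of $V$ that misses $E$. Then trajectories starting in $E$ obey (4), so the lower bounds apply. In Theorem 1 this holds for all large $j$ whenever $\{k\le\gamma_0\}$ is bounded.

*Joint Lyapunov functions.* ADP analyses often use a function $V(x,w)$ of the state and the learned parameters. The proof of Lemma 1 applies to any Lyapunov candidate on the extended space, with $y$ depending only on $x$. Continuous adaptation that converges to the equilibrium under such a function therefore incurs the same loss from some initial pair $(x_0,w_0)$.

*Robust feedback.* Suppose the Krasovskii regularization of a locally bounded, possibly discontinuous feedback is strongly globally asymptotically stable. This is the property underlying robustness to measurement noise [17]. The closed loop then has a smooth strict Lyapunov function $V$ [18], so its cost is at least $H_V$. Theorems 1 and 2 thus apply to every such feedback, whether or not a Lyapunov function was used in its design.

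The results have limits. The lower bounds concern the worst initial state, and Theorem 4 shows that the affected states can occupy little volume. The utility in Theorem 2 couples state and input, whereas that of Theorem 1 has the separable form used in [1]. The functions in Theorem 4 may be steep, and no bound on their complexity is given. Whether two functions suffice for the integrator with exactly three states is left open.

## VI. Conclusion

A single Lyapunov function constraint can be arbitrarily suboptimal, even with exact learning and the best continuously differentiable Lyapunov function. This occurs for the integrator from dimension three on, and for every smooth control-affine plant with a controllable linearization from dimension four on. On compact sets, it does not occur for the planar integrator with a separable utility $q(x)+\|u\|^2$. For plants with at least four states that meet Assumptions 1–3, a single choice between two Lyapunov functions at the initial time restores near-optimality on a given compact set.
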